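# On the speed of local search for the quadratic assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

When one matrix of a symmetric Quadratic Assignment Problem has constant row sums, deepest local search with the 2-exchange neighborhood eventually finds a solution no worse than the average. The classical bound on the number of iterations grows with the length of the entries. We ask how large this number can be in terms of the size $n$ alone. We prove that it is at most $5n^2\ln n$ for arbitrary real entries, and that it can be $\Omega(n^2)$. For nonnegative integer entries of $L$ bits, with $4\log_2n\le L\le n$, the worst case is $\Theta(nL)$. Without the hypothesis on row sums, the cost guaranteed by Angel and Zissimopoulos is reached in $O(n^3\log n)$ iterations. The average is reached in $O(n\log^2n)$ iterations for weighted graph bipartitioning, and in $O(n\log n)$ iterations for the symmetric traveling salesman problem with the 2-opt neighborhood.

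*Keywords:* Local search; Quadratic assignment problem; Strongly polynomial bounds

## 1. Introduction

Deepest local search repeatedly moves to a best neighbor of the current solution. It may need exponentially many iterations to stop, even for weighted graph bipartitioning [7]. Its quality guarantees, however, take effect much earlier. Grover [3] showed for several problems that the gap to the average cost $C_{\mathrm{AV}}$ shrinks geometrically, so that with integer data of $L\ge\log n$ bits it is closed after $O(nL)$ iterations (see also [2]). Angel and Zissimopoulos [1] proved such a bound for the Quadratic Assignment Problem, with a threshold which equals $C_{\mathrm{AV}}$ when one matrix has constant row sums. Sokol et al. [8] adapted their argument to bilinear assignments. Reaching the average exactly is of interest because it is the starting point of domination analysis [4, 5].

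These bounds depend on $L$. For the traveling salesman problem with the 2-opt neighborhood, Punnen, Margot and Kabadi [5] obtained $O(n^3\log n)$ iterations for all weights. A general tool for such results is a lemma of Goemans (see [6]): a sequence of positive $\{0,\pm1\}$-combinations of $p$ fixed reals, each at most half of the preceding one, has length $O(p\log p)$. Combined with [1], it gives $O(n^5\log n)$ iterations for the Quadratic Assignment Problem. We know of no better bound independent of $L$, and of no superlinear lower bound.

Do long entries really slow the search down, and how far? For instances in which one matrix has constant row sums, we show that the worst case grows like $nL$ until $L$ is about $n$, and by at most a factor $O(\log n)$ afterwards. Section 2 contains this result and a bound for general instances. Section 3 gives almost linear bounds for the traveling salesman problem with the 2-opt neighborhood, for graph bipartitioning and for two subgraph problems.

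## 2. The Quadratic Assignment Problem

Let $n\ge4$, and let $F=(f_{ij})$ and $D=(d_{ab})$ be real symmetric $n\times n$ matrices with zero diagonal. A permutation $\pi$ places facility $i$ at location $\pi(i)$. The symmetric Quadratic Assignment Problem (QAP) asks to minimize
$$C(\pi)=\sum_{i<j}f_{ij}d_{\pi(i)\pi(j)}.$$
The 2-exchange neighbors of $\pi$ are the permutations $\pi_{ij}$ in which two facilities $i,j$ have traded locations. Put $\delta_{ij}(\pi)=C(\pi_{ij})-C(\pi)$.

Write $F_i$ and $D_a$ for the row sums, and define
$$\Lambda(\pi)=\sum_iF_iD_{\pi(i)},\qquad \langle F,D\rangle_+=\max_\pi\Lambda(\pi),\qquad l=\frac{\langle F,D\rangle_+}{2(n-1)}.$$
Theorem 1 of [1] says that local minima cost at most $l$. We call an instance *regular* if $F$ or $D$ has constant row sums. In that case $\Lambda$ is constant and $l=C_{\mathrm{AV}}$.

Let $\pi_0,\pi_1,\ldots$ be a run of deepest local search, with any starting point and any rule for ties. Let $T$ be the first index such that $C(\pi_T)\le l$. This is the quantity estimated in the proof of Theorem 2 of [1]. Our results are the following.

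**Theorem 1.** *For every regular instance with real entries, deepest local search with the 2-exchange neighborhood reaches a cost at most $C_{\mathrm{AV}}$ after $T\le5n^2\ln n$ iterations.*

**Theorem 2.** *Let $n$ be sufficiently large and $4\log_2n\le L\le n$. There are an instance and a starting permutation for which every run has $T>nL/8400$. The off-diagonal entries are positive integers less than $2^L$, and $D$ is a metric with constant row sums.*

**Corollary 1.** *Over regular instances with nonnegative integer entries less than $2^L$, the largest value of $T$ is $\Theta(nL)$ if $4\log_2n\le L\le n$. It is $\Omega(n^2)$ and $O(n^2\log n)$ if $L\ge n$.*

**Theorem 3.** *For every instance with real entries, regular or not, $T=O(n^3\log n)$. If $F$ is a 0–1 matrix, then $T=O(n^2\log n)$.*

The proof of Theorem 1 rests on the following idea. While the cost stays above the average, all neighbors must have nearly the current cost. But each iteration leaves behind a worse neighbor, the previous solution. A later iteration must erase this difference, and only an exchange of comparable size in both $F$ and $D$ can do so. The search therefore has to descend through the scales of the two matrices, and each has fewer than $n$ scales.

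Put $g_t=C(\pi_t)-l$, and let $\Delta_t=g_t-g_{t+1}$ be the gain of iteration $t$.

**Lemma 1.** *For $t<T$ we have $\Delta_t\ge4g_t/n$. Hence $g_r\le e^{-4(r-t)/n}g_t$ for $t\le r<T$. For $t\le T-2$ and all $i,j$,*
$$|\delta_{ij}(\pi_t)|\le n^2g_t/2,\qquad 0\le\langle F,D\rangle_+-\Lambda(\pi_t)\le n^2g_t/2 .$$

**Proof.** If $\pi(i)=a$ and $\pi(j)=b$, then
$$\delta_{ij}(\pi)=-\sum_{k\ne i,j}u_kv_k,\qquad u_k=f_{ik}-f_{jk},\quad v_k=d_{a\pi(k)}-d_{b\pi(k)}.\tag{1}$$
Summation gives $\sum_{i<j}\delta_{ij}(\pi)=\Lambda(\pi)-2(n-1)C(\pi)$, which is Lemma 1 of [1]. Thus
$$\sum_{i<j}\delta_{ij}(\pi_t)+\bigl(\langle F,D\rangle_+-\Lambda(\pi_t)\bigr)=-2(n-1)g_t.$$
The term in parentheses is nonnegative, so some $\delta_{ij}(\pi_t)$ is at most $-4g_t/n$.

If $t\le T-2$, the best neighbor of $\pi_t$ still costs more than $l$. So all the numbers $\delta_{ij}(\pi_t)+g_t$ are positive. Together with the term in parentheses they sum to less than $n^2g_t/2$, and both bounds follow. □

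We measure the difference between two facilities by
$$\alpha(i,j)=\max_{k,h\notin\{i,j\}}|f_{ik}-f_{jk}-f_{ih}+f_{jh}|,$$
and we define $\beta(a,b)$ for locations in the same way from $D$. In (1), $\alpha(i,j)=\max u-\min u$ and $\beta(a,b)=\max v-\min v$.

**Lemma 2.** *The functions $\alpha$ and $\beta$ are pseudometrics. The positive values of any pseudometric on $n$ points are covered by at most $n-1$ intervals of the form $[w,nw]$, with $w>0$.*

**Proof.** Let $i,j,p$ be distinct, and let $E(i,j;k,h)$ be the expression inside the absolute value, with $k\ne h$. If $p\notin\{k,h\}$, then $E(i,j;k,h)=E(i,p;k,h)+E(p,j;k,h)$. Otherwise we may suppose $p=h$, and $E(i,j;k,p)=E(i,p;k,j)+E(p,j;k,i)$. In both cases $|E(i,j;k,h)|\le\alpha(i,p)+\alpha(p,j)$.

The second assertion is standard. Take a minimum spanning tree, and let $w$ be the greatest edge length on the tree path between two points. Their distance is at least $w$ by minimality of the tree, and at most $nw$ by the triangle inequality. □

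**Lemma 3.** *Let $\pi$ place distinct facilities $i,j,k,h$ at locations $a,b,c,e$.*

(i) $\left|\delta_{ij}(\pi)+\dfrac{(F_i-F_j)(D_a-D_b)}{n-2}\right|\le(n-2)\,\alpha(i,j)\beta(a,b)$.

(ii) *In the notation of* (1), $\delta_{ij}(\pi_{kh})-\delta_{ij}(\pi)=\delta_{kh}(\pi_{ij})-\delta_{kh}(\pi)=(u_k-u_h)(v_k-v_h)$. *The absolute value of this number is at most*
$$\min\{\alpha(i,j),\alpha(k,h)\}\cdot\min\{\beta(a,b),\beta(c,e)\}.$$

(iii) *Let $[xyz]$ be the cost when $i,j,k$ are placed at $x,y,z$ and the other facilities as in $\pi$. Then*
$$[abc]+[bca]+[cab]=[bac]+[cba]+[acb].$$

**Proof.** The vectors $u$ and $v$ have sums $F_i-F_j$ and $D_a-D_b$. So the left side of (i) is $|\sum_k(u_k-\bar u)(v_k-\bar v)|$, where bars denote means. This gives (i).

The identity in (ii) follows from (1). Moreover $u_k-u_h=E(i,j;k,h)=E(k,h;i,j)$, and likewise for $v$, which gives the bound.

On each side of (iii), each of the three facilities takes each of the three locations once, and each unordered pair of them takes each unordered pair of locations once. Both sides therefore contain the same terms. □

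Suppose that iteration $t$ exchanges facilities $i,j$ between locations $a,b$. We put
$$\alpha_t=\alpha(i,j),\qquad\beta_t=\beta(a,b),\qquad M_t=\max\{\alpha_t\beta_t,\ |F_i-F_j|\,|D_a-D_b|\}.$$
For a regular instance, $M_t=\alpha_t\beta_t$.

**Lemma 4.** *For $t\le T-3$ we have $4g_t/n^2\le M_t\le5n^2g_t$.*

**Proof.** Lemmas 1 and 3(i) give $4g_t/n\le\Delta_t\le nM_t$.

For the upper bound, apply Lemma 1 at times $t$ and $t+1$. First,
$$|F_i-F_j|\,|D_a-D_b|=|\Lambda(\pi_t)-\Lambda(\pi_{t+1})|\le n^2g_t/2 .$$
Next, Lemma 3(ii) gives $|u_k-u_h|\,|v_k-v_h|\le\varepsilon$ for all $k,h\notin\{i,j\}$, where $\varepsilon=n^2g_t$. We may suppose $\alpha_t>0$. Choose $p,q$ with $u_p-u_q=\alpha_t$. Then $|v_p-v_q|\le\varepsilon/\alpha_t$. Every $u_k$ differs by at least $\alpha_t/2$ from $u_p$ or $u_q$, so every $v_k$ is within $2\varepsilon/\alpha_t$ of $v_p$ or $v_q$. Hence $\beta_t\le5\varepsilon/\alpha_t$. □

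The next lemma is the main step. Let $W=\lceil n\ln n\rceil$, and note that $W\le n^2$.

**Lemma 5.** *Suppose that the instance is regular and $t+W\le T-3$. Then some $r$ with $t<r\le t+W$ satisfies both $\alpha_r>n^{-7}\alpha_t$ and $\beta_r>n^{-7}\beta_t$.*

**Proof.** Suppose not. We mark one pair of facilities in each of $\pi_{t+1},\ldots,\pi_{t+W+1}$. For the marked pair $\{i,j\}$, placed at $a,b$, we follow the three numbers $\alpha(i,j)$, $\beta(a,b)$ and $\delta_{ij}$. In $\pi_{t+1}$ we mark the pair just exchanged, so these numbers start at $\alpha_t$, $\beta_t$ and $\Delta_t$.

We show by induction that in one iteration the first number increases by at most $n^{-7}\alpha_t$, the second increases by at most $n^{-7}\beta_t$, and the third changes by at most
$$\eta=2n^{-6}\alpha_t\beta_t\le10n^{-4}g_t.$$
As long as this holds, we have
$$\alpha(i,j)\le2\alpha_t,\qquad\beta(a,b)\le2\beta_t,\qquad\delta_{ij}\ge\frac{4g_t}{n}-\frac{10g_t}{n^2}\ge\frac{g_t}{n}.\tag{2}$$

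Consider iteration $r$. It does not exchange the marked pair, since $\delta_{ij}>0$. If it exchanges a disjoint pair, we keep the mark. By Lemma 3(ii), (2) and our supposition, $\delta_{ij}$ changes by at most $2n^{-7}\alpha_t\beta_t\le\eta$.

Otherwise we may suppose that it exchanges $i$ with a third facility $k$, placed at $c$. In the notation of Lemma 3(iii), the cost passes from $[abc]$ to $[cba]$. By regularity, the fraction in Lemma 3(i) always vanishes. There are two cases.

*Case 1: $\alpha_r=\alpha(i,k)\le n^{-7}\alpha_t$.* Mark $\{k,j\}$, which now occupies $a,b$. Lemma 3(iii) gives
$$\delta_{kj}(\pi_{r+1})-\delta_{ij}(\pi_r)=[cab]-[cba]-[bac]+[abc]=[acb]-[bca].$$
The last difference comes from exchanging $i,k$ between $a,b$. By Lemma 3(i), its absolute value is at most $n\,\alpha(i,k)\beta(a,b)\le\eta$.

*Case 2: $\beta_r=\beta(a,c)\le n^{-7}\beta_t$.* Keep the mark on $\{i,j\}$, which now occupies $c,b$. Then
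$$\delta_{ij}(\pi_{r+1})-\delta_{ij}(\pi_r)=[bca]-[cba]-[bac]+[abc]=[acb]-[cab].$$
This difference comes from exchanging $i,j$ between $a,c$, so its absolute value is at most $n\,\alpha(i,j)\beta(a,c)\le\eta$.

In both cases the assertions on the first two numbers follow from the triangle inequality. This completes the induction.

Thus (2) holds in $\pi_{t+W+1}$. But $t+W+1\le T-2$, and Lemma 1 bounds every $\delta_{ij}$ at that time by $n^2g_{t+W+1}/2\le g_t/(2n^2)$. This is a contradiction. □

**Proof of Theorem 1.** We may suppose $T\ge3$. Starting from $t_0=0$, apply Lemma 5 as long as possible. We get times $t_0<\cdots<t_q=\tau$, with $T-W-2\le\tau\le T-3$, such that
$$\alpha_{t_{p+1}}>n^{-7}\alpha_{t_p},\qquad\beta_{t_{p+1}}>n^{-7}\beta_{t_p}\qquad(0\le p<q).$$
All these numbers are positive by Lemma 4.

Let $\alpha_\tau<x\le\alpha_0$. For some $p$ we have $\alpha_{t_{p+1}}<x\le\alpha_{t_p}<n^7\alpha_{t_{p+1}}$. Hence $x\in[w,n^8w]$ for one of the at most $n-1$ numbers $w$ of Lemma 2. Comparing lengths on the logarithmic scale gives $\alpha_0/\alpha_\tau\le n^{8(n-1)}$, which is also true if $\alpha_\tau\ge\alpha_0$. The same bound holds for $\beta$. By Lemma 4,
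$$g_\tau\ge\frac{\alpha_\tau\beta_\tau}{5n^2}\ge\frac{\alpha_0\beta_0}{5n^2\,n^{16(n-1)}}\ge\frac{4g_0}{5n^4\,n^{16(n-1)}}\ge n^{-16n}g_0.$$
On the other hand, $g_\tau\le e^{-4\tau/n}g_0$. So $\tau\le4n^2\ln n$, and $T\le\tau+W+2\le5n^2\ln n$. □

For the lower bound, we make many small groups of facilities walk along lines of locations, one step at a time. Let $n\ge2^{28}$, and let $K$ be an integer with $1\le K\le n/42$. Put
$$c_1=-5,\quad c_2=\cdots=c_{16}=1,\quad c_{17}=-10,\quad c_{18}=c_{19}=15,$$
and $c_j=0$ for $j\ge20$. Note that $c_1+\cdots+c_{17}=0$.

Form $\lfloor n/(42K)\rfloor$ disjoint *tracks*, each with locations numbered $0,\ldots,21K-1$. For distinct $x,y$ on the same track, let
$$d_{xy}=c_{|x-y|}\,2^{-\min(x,y)}.$$
Entries between different tracks are zero. The sum $R_y$ of the entries defined so far in row $y$ satisfies $|R_y|\le2\cdot60\cdot2^{19-y}\le2^{26-y}$.

The remaining locations form a set $Z$ with $|Z|\ge n/2$. For $y$ on a track and distinct $z,z'\in Z$, let
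$$d_{yz}=-\frac{R_y}{|Z|},\qquad d_{zz'}=\frac{\sum_{x\notin Z}R_x}{|Z|(|Z|-1)}.$$
All row sums of $D$ are now zero, so $l=C_{\mathrm{AV}}=0$.

A *team of weight $w$* is a set of 18 facilities with flow $w>0$ between any two of them. The matrix $F$ will consist of disjoint teams, all other flows being zero. Facilities outside the teams are *idle*. A team is *at position $q$* if it occupies the locations $q,\ldots,q+17$ of a track, and its *level* is then $\omega=w2^{-q}$. It *advances* when its member at $q$ moves to $q+18$.

**Lemma 6.** *A team of level $\omega$ contributes $\kappa\omega$ to the cost, where $\kappa=9+14\cdot2^{-17}$. An advance lowers this contribution by $\kappa\omega/2>4\omega$. Any other move of one member, to a location not held by its team, lowers it by less than $2\omega$ if the location is on a track, and by less than $3\omega$ if it is in $Z$.*

**Proof.** Call the total cost of the pairs containing a member its *load*. The member at $q+i$ has load $\mu_i\omega$, where
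$$\mu_i=2^{-i}\Bigl(\sum_{j=1}^{i}c_j2^j+\sum_{j=1}^{17-i}c_j\Bigr).$$
This gives $\mu_0=0$, $\mu_i=2-(i+3)2^{-i}$ for $1\le i\le16$, and $\mu_{17}=-\kappa$. These numbers sum to $2\kappa$, so the team contributes $\kappa\omega$. An advance halves the level, which proves the second assertion.

Every load is less than $2\omega$. It remains to bound from below the new load $w\sum_yd_{xy}$ of a member moved to $x$, where $y$ runs over the 17 locations of the other members. If $x\in Z$, it is at least $-w2^{27-q}/|Z|\ge-\omega$.

We claim that it is nonnegative if $x$ is on a track and the move is not an advance. Negative terms can occur only if $x=q-r$ or $x=q+17+r$ on the same track, with $1\le r\le17$. The differences $|x-y|$ are then $r,\ldots,r+17$, with one omitted, and the factor $2^{-\min(x,y)}$ is a nondecreasing function of $|x-y|$. The negative coefficients have indices below 18 and total $-15$. So the sum is nonnegative whenever the difference 18 or 19 occurs.

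If neither occurs, then $r=1$ and 18 is omitted. Either the move is an advance, or the member at $q+17$ moves to $q-1$. In the latter case its new load is $w2^{-x}(c_1+\cdots+c_{17})=0$. □

**Proof of Theorem 2.** Take $K=\lfloor L/50\rfloor$. Since $L\ge4\log_2n\ge112$, we have $K\ge L/100$. On each track, put a team of weight $2^{20p}$ at position $20p$, for $p=0,\ldots,K-1$. Fill the other locations with idle facilities. All levels are initially 1.

Suppose that, for some $h<K$, every team has advanced $h$ or $h+1$ times and no other exchange has been made. The location just ahead of team $p$ has number at most $20p+h+19$. It belongs to the track, and it lies behind the next team, if any, whose position is at least $20p+h+20$. So it holds an idle facility, and every team can advance by one exchange.

Let $\omega$ be the largest level. Exchanging two idle facilities, or two members of one team, gains nothing. Exchanging members of different teams advances neither of them. The changes in their contributions add up, so by Lemma 6 the gain is less than $4\omega$. Exchanging a member with an idle facility gains less than $3\omega$, unless it is an advance. The best exchanges are therefore exactly the advances of the teams of level $\omega$, which are the teams that have advanced least.

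By induction, every run begins with $K$ rounds in which each team advances once. The cost remains positive throughout, and hence
$$T>\lfloor n/(42K)\rfloor K^2\ge nK/84\ge nL/8400 .$$

Finally, all entries of $D$ have absolute value at most 15. Add 45 to its off-diagonal entries, and multiply it by $2^{21K}|Z|(|Z|-1)$. Add 1 to the off-diagonal entries of $F$. These operations apply one increasing affine map to all costs and keep the row sums of $D$ constant. They change neither the runs nor $T$. The off-diagonal entries are now positive integers less than $2^{21K+6}n^2\le2^L$. Those of $D$ are within a factor 2 of one another, so $D$ is a metric. □

**Proof of Corollary 1.** The lower bounds follow from Theorem 2, and the bound $O(n^2\log n)$ from Theorem 1. The bound $O(nL)$ is that of [1]. Indeed, $2(n-1)g_t$ is an integer, so $g_{T-1}\ge1/(2n)$, while $g_0\le n^24^L$. It suffices to apply Lemma 1. □

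**Proof of Theorem 3.** Apply Lemma 2 to the four pseudometrics $\alpha$, $\beta$, $|F_i-F_j|$ and $|D_a-D_b|$. Every positive $M_t$ lies in one of at most $2(n-1)^2$ intervals $[w,n^2w]$. By Lemma 4, every $g_t$ with $t\le T-3$ lies in one of as many intervals whose endpoints have ratio $5n^6/4$. By Lemma 1, each of them contains $O(n\log n)$ of the $g_t$.

If $F$ is a 0–1 matrix, the positive values of $\alpha$ and of $|F_i-F_j|$ all lie in $[1,n]$, so $2(n-1)$ intervals suffice. □

**Remark 1.** The difficulty lies in actually reaching the threshold. For nonnegative matrices we have $C(\pi)\le\Lambda(\pi)/2\le(n-1)l$. So, for $0<\varepsilon\le1$, Lemma 1 alone gives a cost at most $(1+\varepsilon)l$ after $O(n\log(n/\varepsilon))$ iterations. Unlike the inequality $C\le l$, this weaker guarantee is not invariant under adding a constant to all distances.

## 3. Applications

The instances of Theorem 2 use many scales in both matrices. We now consider classical problems with only one arbitrary matrix. All weights in this section are real numbers.

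### 3.1. The Symmetric Traveling Salesman Problem

Here $F$ is the adjacency matrix of a cycle, so Theorem 1 applies to exchanges of two cities. For the 2-opt neighborhood, comparing two consecutive solutions as in Lemma 4 controls the whole distance matrix. This improves the bound $O(n^3\log n)$ of [5].

**Proposition 1.** *For the symmetric traveling salesman problem, deepest local search with the 2-opt neighborhood reaches a tour of length at most $C_{\mathrm{AV}}$ in $O(n\log n)$ iterations.*

**Proof.** Define $g_t$ and $T$ with the threshold $C_{\mathrm{AV}}=\frac2{n-1}\sum_{a<b}d_{ab}$. There are $n(n-3)/2$ moves. Each tour edge is removed by $n-3$ of them, and each other edge is inserted by two. The cost changes therefore sum to $-(n-1)g_t$ (cf. [2, 5]). As in Lemma 1, we get $g_{t+1}\le(1-2/n)g_t$ for $t<T$, and all cost changes are at most $n^2g_t/2$ in absolute value for $t\le T-2$.

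Suppose $T\ge3$, and put $t=T-3$ and $\varepsilon=n^2g_t/2$. Number the cities modulo $n$ along the tour at time $t$. Iteration $t$ cuts this tour into paths $A$ and $B$, each with at least two cities, and reverses one of them. Take an edge $aa'$ of $A$ and an edge $bb'$ of $B$. Each of the two tours has a move deleting these edges, and the two moves reconnect them in different ways. Subtracting their cost changes gives
$$|d_{ab}+d_{a'b'}-d_{ab'}-d_{a'b}|\le2\varepsilon.\tag{3}$$

Replacing $d_{xy}$ by $d_{xy}+p_x+p_y$, for $x\ne y$, shifts all tour lengths equally. Choose the $p_x$ so that the first row and the first column of the block $A\times B$ vanish. By adding a constant to $p$ on $A$ and subtracting it on $B$, we can also give one edge of $A$ length zero.

Summing (3) along the two paths shows that all entries of $A\times B$ are $O(n^2\varepsilon)$. The move deleting $aa'$ and $bb'$ then gives $d_{aa'}+d_{bb'}=O(n^2\varepsilon)$. Hence the edges of $B$, and then those of $A$, have length $O(n^2\varepsilon)$. So do the two remaining tour edges, which join $A$ to $B$.

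The bounds on the moves at time $t$ now give
$$d_{i,i+k}+d_{i+1,i+k+1}=O(n^2\varepsilon)\qquad(2\le k\le n-2).$$
For each $k$, some pair $(i,i+k)$ lies in $A\times B$, because a proper arc is not invariant under a nontrivial rotation. Starting from this pair, we find that all entries are $O(n^3\varepsilon)$. Thus $g_0=O(n^4\varepsilon)=O(n^6g_t)$, and $t=O(n\log n)$. □

### 3.2. The Graph Bipartitioning Problem

Fix $m$ with $1\le m<n$. We call a QAP a *selection problem* if $f_{ij}$, for $i\ne j$, depends only on how many of $i,j$ belong to $\{1,\ldots,m\}$. The cost then depends only on the set $S=\pi(\{1,\ldots,m\})$, and is a polynomial of degree at most two in its indicator vector. An improving exchange swaps a vertex of $S$ with a vertex outside $S$. Weighted graph bipartitioning is a regular selection problem with $m=n/2$.

**Proposition 2.** *For every selection problem, $T=O(n\log^2n)$. In particular, deepest local search with the swap neighborhood finds a bipartition of cost at most $C_{\mathrm{AV}}$ in $O(n\log^2n)$ iterations.*

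**Proof.** Let $\rho(a,b)$ be the maximum of $|C(R\cup\{a\})-C(R\cup\{b\})|$ over the $(m-1)$-sets $R$ avoiding $a,b$. This is a pseudometric: replacing $a$ by $c$ amounts to the swaps $\{a,b\}$ and $\{b,c\}$, in an order which depends on whether $b$ is selected.

Suppose that iteration $t\le T-3$ replaces $a$ by $b$. The difference $C(R\cup\{a\})-C(R\cup\{b\})$ is affine in the indicator of $R$. At $R=S_t\setminus\{a\}$ it equals $\Delta_t<g_t$, and by Lemma 1 a single swap in this set changes it by at most $n^2g_t$. Every $R$ is obtained by fewer than $n/2$ disjoint swaps. Therefore
$$\rho(a,b)\le n^3g_t.\tag{4}$$

Assume $T\ge3$, and put $S^*=S_{T-2}$ and $g^*=g_{T-2}$. By Lemma 1, only $O(n\log n)$ times $t<T$ have $g_t<n^3g^*$. Consider a time $t$ with $g_t\ge n^3g^*$.

Define the *$\theta$-clusters* as the components of the graph joining $a,b$ when $\rho(a,b)\le\theta$. Call them *large* for $\theta=n^3g_t$ and *small* for $\theta=g_t/n^2$. Let $A_t$ be the set of vertices whose large cluster has at least twice the size of their small cluster.

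By (4), all swaps between $S_t$ and $S^*$ stay inside large clusters. We can thus match $S_t\setminus S^*$ with $S^*\setminus S_t$ inside large clusters. For a matched pair $e$, let $S^e$ denote the result of swapping $e$ in $S$. Then
$$2(g_t-g^*)=\sum_e\bigl(C(S_t)-C(S_t^e)\bigr)+\sum_e\bigl(C((S^*)^e)-C(S^*)\bigr).\tag{5}$$
Indeed, let $x,y$ be the indicators of $S_t,S^*$, and write $x-y=\sum_ez_e$ according to the matching. Since $C$ is quadratic, the two terms of $e$ sum to $(\nabla C(x)+\nabla C(y))\cdot z_e$. The total is $2(C(x)-C(y))$.

There are at most $n/2$ pairs. By Lemma 1, the second sum in (5) is at most $n^3g^*/4\le g_t/4$. In the first sum, a pair inside a small cluster contributes at most $g_t/n$. Any other pair has an endpoint in $A_t$ and contributes at most $\Delta_t$. The left side is at least $7g_t/4$, so
$$1\le|A_t|\,\Delta_t/g_t.\tag{6}$$

For a vertex $v$ and an integer $1\le h\le\log_2n$, let $\theta_{vh}$ be the least $\theta\ge0$ for which the cluster of $v$ has at least $2^h$ vertices. If $v\in A_t$, then $g_t/n^2<\theta_{vh}\le n^3g_t$ for some $h$. For fixed $v$ and $h$, the times with this property are consecutive, and $g_t$ varies among them by a factor at most $n^5$. Since $\Delta_t/g_t\le\min\{1,\ln(g_t/g_{t+1})\}$, the sum of $\Delta_t/g_t$ over them is at most $1+5\ln n$.

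Summing (6), we conclude that at most $n(1+5\ln n)\log_2n$ times satisfy $g_t\ge n^3g^*$. □

The bound for bipartitioning is optimal up to its logarithmic factors. Start from the two sides of $K_{n/2,n/2}$, with $n\ge6$. During the first $n/8$ swaps the cut has at least $5n^2/32$ edges, which exceeds $C_{\mathrm{AV}}=n^3/(8(n-1))$.

### 3.3. Generalized maximum independent set and maximum clique problems

In these problems, studied in [1], one selects $m$ vertices so as to minimize (respectively, maximize) the total weight of the edges between them. Let $d_1\ge\cdots\ge d_n$ be the weighted degrees.

**Proposition 3.** *Within $O(n\log^2n)$ iterations, deepest local search with the swap neighborhood reaches a weight at most $\frac{m-1}{2(n-1)}(d_1+\cdots+d_m)$ for the minimization problem, and at least $\frac{m-1}{2(n-1)}(d_{n-m+1}+\cdots+d_n)$ for the maximization problem.*

**Proof.** The minimization problem is the selection problem with $f_{ij}=1$ for distinct $i,j\le m$, and $f_{ij}=0$ otherwise. Here $\langle F,D\rangle_+=(m-1)(d_1+\cdots+d_m)$, and Proposition 2 applies. For the maximization problem, replace $D$ by $-D$. □

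## 4. Conclusions

On regular instances of the symmetric QAP, the worst-case number of iterations that deepest 2-exchange search needs to reach the average is quadratic in $n$, up to a logarithmic factor. For graph bipartitioning it is almost linear. Problems with the same guarantee on their local minima can thus differ substantially in the time needed to obtain it.

Three questions remain open. We have not closed the gap between $n^2$ and $n^2\log n$. For instances which are not regular, our bounds are $\Omega(n^2)$ and $O(n^3\log n)$; the proof of Lemma 5 does not extend to them, because the row-sum term of Lemma 3(i) no longer vanishes. Finally, we do not know whether an almost linear bound holds for the traveling salesman problem with the 2-exchange neighborhood, or more generally for every 0–1 flow matrix.
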